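# Stochastic separation theorems with optimal exponents for strongly log-concave distributions and their mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, Fisher's discriminant separates every point of an exponentially large random sample from the other points. Grechuk, Gorban and Tyukin bounded the admissible sample size for strongly log-concave distributions and their mixtures, but their exponents are not optimal. We find the optimal exponent for mixtures in terms of the means, total variances and convexity constants of the components. For isotropic distributions with convexity constant $\gamma$ and threshold $\alpha$, the optimal exponent has order $\alpha\min(\alpha,\gamma)$, whereas the earlier one has order $\alpha^2\gamma$. We give an explicit bound, valid in every dimension, whose exponent is within a factor $\min(4,1/\gamma)$ of the optimum. We also find the exact asymptotics of the optimum as $\gamma\to1$ and as $\min(\alpha,\gamma)\to0$.

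**Keywords:** blessing of dimensionality, concentration of measure, Fisher discriminant, log-concave distribution, mixture

## 1. Introduction: how large can a separable sample be?

When the dimension of data is much larger than the logarithm of the sample size, random points tend to be vertices of their convex hull (Bárány and Füredi, 1988; Donoho and Tanner, 2009). For many distributions, a point can even be cut off by a hyperplane orthogonal to its own position vector (Gorban and Tyukin, 2017). This property, Fisher separability, allows an error of an Artificial Intelligence (AI) system to be isolated and corrected without retraining (Gorban et al., 2018).

To rely on such a corrector, one needs a bound on the sample size that holds over a wide class of distributions. The general theorems of Grechuk, Gorban and Tyukin (2021), cited below as GGT, give such bounds for strongly log-concave distributions and their mixtures. They leave two questions open.

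1. What is the best exponent for mixtures, and which components are the hardest to separate?
2. How much does the exponent improve when the data are whitened?

We answer the first question exactly. We answer the second up to a factor of at most 4 for all parameters, and asymptotically exactly in the limiting regimes.

Sec. 2 analyzes earlier results. Sec. 3 treats mixtures and Sec. 4 treats isotropic distributions. Sec. 5 is a guide to the theorems, and Sec. 6 discusses their use and limits.

## 2. Analysis of earlier separation theorems

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm. For matrices, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm and $\|\cdot\|_1$ is the trace norm. Throughout, $\alpha\in(0,1]$ and $\delta>0$.

**Definition 1.** Put $Q(x,y)=(x,y)-\alpha\|x\|^2$. An ordered pair $x,y$ is *$\alpha$-inseparable* if $Q(x,y)\ge0$. Let $\nu_\alpha(F)$ count such pairs of distinct points of a finite set $F$. The set is *$\alpha$-Fisher separable* if $\nu_\alpha(F)=0$.

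Suppose that each pair in a random $M$-point set is inseparable with probability at most $f$. Then $\mathbb E\nu_\alpha(F)\le M(M-1)f$, so (GGT, Theorem 7)
$$M\le\sqrt{\delta/f}\quad\Longrightarrow\quad \mathbb P[\nu_\alpha(F)>0]\le\mathbb E\nu_\alpha(F)<\delta.\tag{1}$$
If $f=e^{-2bn+o(n)}$ in dimension $n$, then $b$ is the *exponent* of the theorem. As in GGT, an exponent is *optimal* if no larger one is valid for the pair probability over the given class.

**Definition 2.** Let $K$ be a positive definite matrix. A density $e^{-V}$, where $V$ may take the value $+\infty$, is *$K$-strongly log-concave* ($K$-SLC) if $V(x)-\frac12(x,Kx)$ is convex. For $K=\gamma I$ we write $\gamma$-SLC. A distribution is *isotropic* if it has mean $0$ and covariance $I$.

A $K$-SLC vector satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E(\nabla f,K^{-1}\nabla f)$, so its covariance is at most $K^{-1}$. Adding an independent $N(0,\varepsilon I)$ vector makes it $(K^{-1}+\varepsilon I)^{-1}$-SLC. Marginals of log-concave densities are log-concave. For these facts see Brascamp and Lieb (1976).

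**Theorem 1** (GGT, Theorem 9 and the proofs of Theorems 10 and 11).

*(a) For i.i.d. isotropic $\gamma$-SLC data, separation holds with exponent*
$$\frac{\gamma\alpha^2}{4(1+\alpha^2)}.\tag{2}$$

*(b) Let $x,y$ be independent $\gamma_i$-SLC and $\gamma_j$-SLC vectors. Put $\mu_i=\mathbb E\|x\|$ and $a_j=\mathbb Ey$. If $\|a_j\|<\alpha\mu_i$, then*
$$\mathbb P[Q(x,y)\ge0]\le2\exp\left(-\frac{\gamma_i\gamma_j(\alpha\mu_i-\|a_j\|)^2}{2(\alpha\sqrt{\gamma_j}+\sqrt{\gamma_i})^2}\right).\tag{3}$$

Their mixture theorem combines (3) with (1). In the arXiv text, the statements of Theorems 10 and 11 omit the halving of the exponent that (1) requires. We compare with the bound that the proof gives.

The recent paper of Grechuk et al. (2026) recalls a bound of order $\gamma\alpha^2$ and then turns to other separating hyperplanes. The proof of (2) starts from
$$\mathbb P[Q\ge0]\le\mathbb Ee^{-\gamma\alpha^2\|x\|^2/2}.$$
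Brazitikos and Milman (2026) proved $\mathbb Ee^{-t\|x\|^2/2}\le\exp(-n(1-e^{-4t})/8)$ for isotropic log-concave $x$ and $t>0$. Inserting this gives the exponent
$$\tfrac1{16}\big(1-e^{-4\gamma\alpha^2}\big),\tag{4}$$
which improves (2) for small $\gamma$. By Jensen's inequality, no argument with this first step can exceed $\gamma\alpha^2/4$.

## 3. Optimal separation theorems for strongly log-concave mixtures

### 3.1. The general theorem

The *effective dimension* of a $\gamma$-SLC vector $x\in\mathbb R^n$ is $d=\gamma\,\mathbb E\|x-\mathbb Ex\|^2$. It lies in $(0,n]$.

Let $f_1,\dots,f_k$ be densities in $\mathbb R^n$, where $f_i$ is $\gamma_i$-SLC with mean $a_i$ and effective dimension $d_i$. Define
$$D_{ij}(\lambda)=1+\frac{2\alpha\lambda}{\gamma_i}-\frac{\lambda^2}{\gamma_i\gamma_j},\qquad R_{ij}(\lambda)=\Big(2\alpha\lambda-\frac{\lambda^2}{\gamma_j}\Big)\|a_i\|^2-2\lambda(a_i,a_j)-\frac{\lambda^2}{\gamma_i}\|a_j\|^2,$$
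$$\ell_{ij}(\lambda)=\frac{\min(d_i,d_j)}2\log D_{ij}(\lambda)+\frac{(d_i-d_j)_+}2\log\Big(1+\frac{2\alpha\lambda}{\gamma_i}\Big)+\frac{R_{ij}(\lambda)}{2D_{ij}(\lambda)},$$
$$L_{ij}=\sup\{\ell_{ij}(\lambda):\ \lambda\ge0,\ D_{ij}(\lambda)>0\}.$$

**Theorem 2.** *Independent points $x\sim f_i$ and $y\sim f_j$ satisfy*
$$\mathbb P[Q(x,y)\ge0]\le e^{-L_{ij}}.\tag{5}$$
*Let $F$ consist of $M$ independent points, each drawn from some mixture of $f_1,\dots,f_k$. The weights may differ from point to point. If*
$$M\le\sqrt\delta\,\exp\Big(\tfrac12\min_{i,j}L_{ij}\Big),$$
*then $\mathbb E\nu_\alpha(F)<\delta$, so separability fails with probability below $\delta$.*

Since $\ell_{ij}(0)=0$ and $\ell_{ij}'(0)=-\mathbb EQ$, we have $L_{ij}>0$ whenever $(a_i,a_j)<\alpha\mathbb E\|x\|^2$. This condition is weaker than the hypothesis of (3).

To discuss optimality we let the dimension grow. *Replicating* the parameters $N$ times means passing to $\mathbb R^{Nn}$ with constants $\gamma_i$, means $a_i\oplus\dots\oplus a_i$ and effective dimensions $Nd_i$. This multiplies $L_{ij}$ by $N$.

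**Theorem 3.** *Let the $d_i$ be integers, and let the $a_i$ lie in the span of the first $\min_id_i$ coordinate vectors. There are densities with the $N$ times replicated parameters for which, for all $i,j$, the probability in (5) equals $e^{-NL_{ij}+o(N)}$.*

Any parameters with rational $d_i$ take this form after a replication and a rotation. Thus Theorem 2 has the optimal exponent.

**Example 1.** Let $\alpha=1$, and let all components have $\gamma_i=1$ and $d_i=\|a_i\|^2=d$. Then $\mu_i\le\sqrt{2d}$, and (3) allows fewer than $\sqrt{\delta/2}\,e^{0.0108d}$ points. Theorem 2 with $\lambda=0.37$ allows $\sqrt\delta\,e^{0.075d}$ points. For $d=500$ and $\delta=0.01$, the guarantee rises from 15 points to more than $10^{15}$.

For a single centered component, the choice $\lambda=\alpha\gamma$ gives the following.

**Corollary 1.** *Let $F$ consist of $M$ i.i.d. points from a centered $\gamma$-SLC distribution with effective dimension $d$. If $M\le\sqrt\delta\,(1+\alpha^2)^{d/4}$, then $\mathbb E\nu_\alpha(F)<\delta$.*

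GGT (Theorem 12) state this bound for the standard normal distribution in $\mathbb R^d$. The next example shows that its exponent is also sharp for the probability of separability.

**Example 2.** Fix $\varepsilon>0$. A standard normal sample in $\mathbb R^d$ of size $M\ge(1+\alpha^2)^{(1+\varepsilon)d/4}$ is $\alpha$-Fisher separable with probability tending to $0$ as $d\to\infty$.

**Detail.** Put $u=\alpha^2/(1+\alpha^2)\le\frac12$ and $h(s)=\frac12(s-1-\log s)$. Let $M_-$ count the points with $\|x\|^2\le(1-u)d$, and $M_+$ those with $\|x\|^2\ge(1+u)d$. The chi-squared tails give $\mathbb EM_\pm=Me^{-dh(1\pm u)+o(d)}$. Both means tend to infinity, because $h(1+u)\le h(1-u)\le-\frac14\log(1-u)$. Hence $M_\pm/\mathbb EM_\pm\to1$ in probability.

A short point and a long point form an inseparable pair if the cosine of their angle is at least $\sqrt{u/(1+u)}$. Given the norms, these events are pairwise independent by rotation invariance, and each has probability $p=(1+u)^{-d/2}e^{o(d)}$. By Chebyshev's inequality, the probability that none occurs is at most $1/(M_-M_+p)$. Finally, $\mathbb EM_-\,\mathbb EM_+\,p=M^2(1+\alpha^2)^{-d/2}e^{o(d)}\to\infty$. $\square$

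### 3.2. Comparison with normal distributions

We begin with a variance estimate. It is a form of the inequality that Cordero-Erausquin, Fradelizi and Maurey (2004) used to prove the Gaussian (B)-theorem. We include their argument because Sec. 4 needs an intermediate step.

**Proposition 1.** *Let $y$ be centered and $K$-SLC with covariance $A$. For a symmetric matrix $H$ and a vector $w$,*
$$\operatorname{Var}[(y,Hy)+(w,y)]\le(w,K^{-1}w)+2\operatorname{tr}(HK^{-1}HA).$$

**Proof.** By adding a small normal vector and passing to the limit, we may assume that $V$ is finite and smooth. Put $\mathcal Lu=\Delta u-(\nabla V,\nabla u)$. The functions $\mathcal Lu$ with $u\in C_c^\infty$ are dense among mean-zero functions in $L^2(e^{-V})$ (Cordero-Erausquin et al., 2004). Integration by parts therefore gives, for $f=(y,Hy)+(w,y)$,
$$\operatorname{Var}f=\sup_u\{2\mathbb E(\nabla f,\nabla u)-\mathbb E(\mathcal Lu)^2\},\qquad\mathbb E(\mathcal Lu)^2\ge\mathbb E\|\nabla^2u\|_{HS}^2+\mathbb E(\nabla u,K\nabla u).$$
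Write $\nabla u=c+v$ with $c$ constant and $\mathbb Ev=0$. Since $2(w,c)-(c,Kc)\le(w,K^{-1}w)$,
$$\operatorname{Var}f\le(w,K^{-1}w)+\sup_v\{4\mathbb E(Hy,v)-\mathbb E\|\nabla v\|_{HS}^2-\mathbb E(v,Kv)\}.\tag{6}$$

The claim is invariant under linear changes of variables, so take $K=I$. The Poincaré inequality gives $\mathbb E\|\nabla v\|_{HS}^2\ge\mathbb E\|v\|^2$. The supremum in (6) is then at most $2\mathbb E\|Hy\|^2=2\operatorname{tr}(H^2A)$. $\square$

Multiplying a non-symmetric density by a Gaussian factor moves its mean. To compensate, we optimize the center of the factor. Let $x$ be centered and $\gamma$-SLC, and fix $0<g<\gamma$. For positive definite $K$, put
$$\Phi(K,z)=\log\mathbb E\exp\Big(\frac g2\|x\|^2-\frac12(x-z,K(x-z))\Big),\qquad G(K)=\max_z\Phi(K,z).\tag{7}$$

**Proposition 2.** *The maximizer in (7) is unique and $G$ is smooth. Let $\pi_K$ be the law of $x$ reweighted by the exponential in (7) at the maximizer. Let $m$ and $A$ be its mean and covariance. Then $\pi_K$ is $K$-SLC, the maximizer equals $m$, and the derivatives of $G$ in a symmetric direction $H$ are*
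$$G'=-\tfrac12\operatorname{tr}(HA),\qquad G''=\operatorname{Var}_{\pi_K}\big[-\tfrac12(y,Hy)+(w,y)\big]-(w,K^{-1}w),\tag{8}$$
*where $y=x-m$ and $w$ is some vector. Moreover, $G(gI)=0$ and $\pi_{gI}$ is the law of $x$.*

**Proof.** For every $z$, the reweighted law is $(K+(\gamma-g)I)$-SLC. Let $m_z$ and $A_z$ be its mean and covariance. Then $\nabla_z\Phi=K(m_z-z)$ and $\nabla_z^2\Phi=KA_zK-K$, which is negative definite uniformly in $z$. This gives a unique maximizer $z=m$, smooth in $K$ by the implicit function theorem. For $K=gI$ the maximizer is $z=0$.

Let $v$ be the derivative of the maximizer in direction $H$. Since $\nabla_z\Phi(K,m)=0$, the first two derivatives of $G(K+\varepsilon H)$ at $0$ equal those of $\Phi(K+\varepsilon H,m+\varepsilon v)$. The expression inside the exponential has first derivative $-\frac12(y,Hy)+(Kv,y)$ and second derivative $2(v,Hy)-(v,Kv)$. This gives (8) with $w=Kv$. $\square$

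Ammari (2026) extended the (B)-theorem to non-symmetric convex sets by maximizing over translations; see also Milman, Nakamura and Tsuji (2026). The concavity in the next proof is a functional form of that extension, and we do not claim it as new.

**Proposition 3.** *Let $x$ be $\gamma$-SLC with mean $a$ and effective dimension $d$. Let $q(z)=c+(\theta,z)-\frac t2\|z\|^2$ with $t>-\gamma$. Then*
$$\mathbb Ee^{q(x)}\le(1+t/\gamma)^{-d/2}\exp\max_z\Big(q(z)-\frac\gamma2\|z-a\|^2\Big),$$
*with equality for $N(a,I/\gamma)$.*

**Proof.** We may take $a=0$ and $c=0$. Put $\varphi(s)=G(sI)$. By (8) and Proposition 1,
$$\varphi''(s)\le\frac{\operatorname{tr}A}{2s}=-\frac{\varphi'(s)}s.$$
So $\varphi$ is a concave function of $\log s$. Its tangent at $s=g$ gives $\varphi(s)\le-\frac{gd}{2\gamma}\log(s/g)$. For $g$ close to $\gamma$, take $s=g+t$ and $z=\theta/s$ in (7):
$$\log\mathbb Ee^{q(x)}\le\frac{\|\theta\|^2}{2(g+t)}-\frac{gd}{2\gamma}\log(1+t/g).$$
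Now let $g\uparrow\gamma$. The equality case is a Gaussian integral. $\square$

**Proof of Theorem 2.** Fix $\lambda\ge0$ with $D=D_{ij}(\lambda)>0$, and put $B=1+2\alpha\lambda/\gamma_i$. We bound $\mathbb Ee^{\lambda Q(x,y)}$ by applying Proposition 3 twice, in either order.

- Integrate first in $y$ with $t=0$, and then in $x$ with $t=2\alpha\lambda-\lambda^2/\gamma_j$. Here $1+t/\gamma_i=D$, so the prefactor is $D^{-d_i/2}$.
- Integrate first in $x$ with $t=2\alpha\lambda$, and then in $y$ with $t=-\lambda^2/(\gamma_iB)$. Here $1+t/\gamma_j=D/B$, so the prefactor is $B^{-(d_i-d_j)/2}D^{-d_j/2}$.

In both orders, the remaining factor is the exponential of
$$\max_{z,w}\Big(\lambda Q(z,w)-\frac{\gamma_i}2\|z-a_i\|^2-\frac{\gamma_j}2\|w-a_j\|^2\Big)=\frac{\|\gamma_ia_i+\lambda a_j\|^2}{2\gamma_iD}-\frac{\gamma_i}2\|a_i\|^2=-\frac{R_{ij}(\lambda)}{2D}.$$
Use the first order if $d_i\le d_j$ and the second otherwise. This yields $\mathbb Ee^{\lambda Q}\le e^{-\ell_{ij}(\lambda)}$, and Markov's inequality gives (5). For mixtures, condition on the components of the two points and apply (1). $\square$

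For lower bounds on probabilities we use Cramér's theorem (Dembo and Zeitouni, 1998, Sec. 2.2). For i.i.d. integrable real variables $Q_r$, it states that
$$\lim_{N\to\infty}\frac1N\log\mathbb P[Q_1+\dots+Q_N\ge0]=\inf_{\lambda\ge0}\log\mathbb Ee^{\lambda Q_1}.\tag{9}$$

**Proof of Theorem 3.** Let $P_i$ be the projection onto the first $d_i$ coordinates. Take independent $x\sim N(a_i,P_i/\gamma_i)$ and $y\sim N(a_j,P_j/\gamma_j)$.

The expectation $\mathbb Ee^{\lambda Q}$ factors over coordinates. On the first $\min(d_i,d_j)$ coordinates, the preceding calculation is an equality. Each of the next $(d_i-d_j)_+$ coordinates contributes $B^{-1/2}$, and the others contribute $1$. Hence $\mathbb Ee^{\lambda Q}=e^{-\ell_{ij}(\lambda)}$ if $D>0$, while the integral diverges if $D\le0$. Since $Q$ is additive over blocks of coordinates, (9) gives the claimed probabilities for the $N$-fold products.

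To obtain densities, replace $P_i$ by $(1-\varepsilon)P_i+\varepsilon(d_i/n)I$. The new law is $\gamma_i$-SLC with the same mean and effective dimension $d_i$. For fixed $N$, the pair probabilities converge as $\varepsilon\to0$, because the limiting law of $Q$ has no atom at $0$. It suffices to choose $\varepsilon$ small enough for each $N$. $\square$

## 4. Separation theorems for isotropic strongly log-concave distributions

### 4.1. An explicit bound and its accuracy

When $d<n$, the extremal distributions of Sec. 3 are nearly flat in some directions. Whitening rules this out, and a larger exponent becomes possible. Isotropy forces $\gamma\le1$. Put $\omega=\alpha+\sqrt{1+\alpha^2}$ and, for $\kappa\ge1$,
$$b_\kappa=\frac1{4\kappa}\log(1+2\alpha u-u^2),\qquad u=\min(\alpha,\kappa\gamma\omega).$$

**Theorem 4.** *Let $F$ consist of $M$ i.i.d. points from an isotropic $\gamma$-SLC distribution in $\mathbb R^n$, and let $\kappa=\min(4,1/\gamma)$. Each pair is $\alpha$-inseparable with probability at most $e^{-2b_\kappa n}$. Hence $\mathbb E\nu_\alpha(F)<\delta$ whenever*
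$$M\le\sqrt\delta\,e^{b_\kappa n}.$$

Let $p_n$ be the supremum of the pair probability over all isotropic $\gamma$-SLC distributions in $\mathbb R^n$. Taking products shows that $p_{n+n'}\ge p_np_{n'}$. By Fekete's lemma, the optimal exponent
$$b^*=-\lim_{n\to\infty}\frac{\log p_n}{2n}$$
exists, and $p_n\le e^{-2b^*n}$ for every $n$.

**Theorem 5.** *For all $\alpha,\gamma\in(0,1]$ and $\kappa=\min(4,1/\gamma)$,*
$$b_\kappa\le b^*\le b_1\le\kappa b_\kappa.\tag{10}$$
*Moreover, $b^*/b_1\to1$ as $\gamma\to1$, uniformly in $\alpha$, and also as $\min(\alpha,\gamma)\to0$.*

In particular, $b^*$ lies between two universal positive multiples of $\alpha\min(\alpha,\gamma)$. With the other parameter fixed,
$$b^*\sim b_4\sim\tfrac12\alpha\big(\alpha+\sqrt{1+\alpha^2}\big)\gamma\quad(\gamma\to0),\qquad b^*\sim\tfrac14\alpha^2\quad(\alpha\to0).$$
The exponent of Theorem 4 exceeds both (2) and (4) for all parameters. Indeed, replacing $u$ by $\kappa\gamma\alpha\le u$ gives $b_\kappa\ge\frac1{4\kappa}\log(1+\kappa\gamma\alpha^2)$, which already exceeds both.

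**Example 3.** Table 1 compares the exponents for $\alpha=1$.

*Table 1. Exponents for isotropic $\gamma$-SLC data, $\alpha=1$.*

| $\gamma$ | Earlier exponent (2) | Theorem 4 | Upper limit $b_1$ |
|---|---|---|---|
| 1 | 0.125 | 0.173 | 0.173 |
| 0.6 | 0.075 | 0.104 | 0.173 |
| 0.25 | 0.0313 | 0.0433 | 0.153 |
| 0.1 | 0.0125 | 0.0433 | 0.0885 |
| 0.01 | 0.00125 | 0.0105 | 0.0116 |
| 0.001 | 0.000125 | 0.00119 | 0.00120 |

For $n=1000$, $\gamma=0.1$ and $\delta=0.01$, Theorem 9 of GGT allows about $8000$ points. Theorem 4 allows $6\cdot10^{17}$.

### 4.2. A determinant inequality

We need one recent result. Chen and Klartag (2026) proved the sharp thin-shell inequality, and Letwin (2026, Theorem 2.5) proved the following matrix estimate.

Let $x$ have an isotropic density $e^{-V}$ on a bounded open convex set, with $V$ smooth and convex near its closure. Let $\tau$ be the symmetric Stein kernel of $x$ given by the moment map (Fathi, 2019), so that $\mathbb E(x,v(x))=\mathbb E\operatorname{tr}(\tau\nabla v)$. Then $\mathbb E\operatorname{tr}(B\tau B\tau)\le2\operatorname{tr}B^2$ for every symmetric $B$.

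We use only this consequence: for every log-concave $x$ with covariance $A$, and every smooth vector field $v$ with bounded derivative,
$$\mathbb E(x-\mathbb Ex,v(x))\le\big(2\operatorname{tr}A^2\big)^{1/2}\big(\mathbb E\|\nabla v(x)\|_{HS}^2\big)^{1/2}.\tag{11}$$
To see this in the regular case, let $\tau$ be the kernel of the whitened vector. Then $A^{1/2}\tau A^{1/2}$ is a Stein kernel of $x-\mathbb Ex$, and (11) follows from the Cauchy–Schwarz inequality with $B=A$. In general, add a small normal vector, condition on a large ball, and pass to the limit.

For $w=0$, the next proposition is Letwin's Theorem 1.2. The change of variables in its proof is also his.

**Proposition 4.** *In the setting of Proposition 1,*
$$\operatorname{Var}[(y,Hy)+(w,y)]\le(w,K^{-1}w)+8\operatorname{tr}(HAHA).$$

**Proof.** By approximation, assume that $V$ is finite and smooth and $H$ is invertible. The claim is invariant under linear changes of variables. Whiten $y$, diagonalize $H$, and rescale the coordinates so that $H$ has diagonal entries $\pm1$. Then $A$ is diagonal and $\operatorname{tr}(HAHA)=\operatorname{tr}A^2$.

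Put $r^2=\mathbb E\|\nabla v\|_{HS}^2$. By (11) applied to $Hv$, the expression in braces in (6) is at most $4r\sqrt{2\operatorname{tr}A^2}-r^2\le8\operatorname{tr}A^2$. $\square$

Brazitikos and Milman (2026) integrate thin-shell bounds along a path of contracting Gaussian factors. The form $Q$ is indefinite, so the covariance can grow along the corresponding path. We use instead a comparison on the whole cone of positive definite matrices.

**Proposition 5.** *Let $x$ be isotropic and $\gamma$-SLC with $\gamma\le1/4$, and let $0<g<\gamma$. For every positive definite $K$,*
$$G(K)\le-\tfrac18\log\det\big(I+4(K-gI)\big).\tag{12}$$
*Consequently, for every symmetric $T>-\gamma I$ and every vector $\theta$,*
$$\log\mathbb Ee^{(\theta,x)-\frac12(x,Tx)}\le\tfrac12\big(\theta,(\gamma I+T)^{-1}\theta\big)-\tfrac18\log\det(I+4T).\tag{13}$$

**Proof.** Fix $\eta>0$. For $s>0$, define
$$\rho(s)=4s+(1-4g)\frac{s(g+\eta)}{g(s+\eta)},\qquad\psi(s)=-\frac12\int_g^s\frac{dr}{\rho(r)}.$$
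Then $\rho(g)=1$, $\rho'>4$, and $4s\le\rho(s)\le Cs$ for some constant $C$. We show that $W(K)=\operatorname{tr}\psi(K)-G(K)$ is nonnegative.

*Behavior at the boundary.* Put $c=(\gamma-g)/2$. The density of $x$ is at most a constant times $e^{-(g+c)\|x\|^2/2}$. Hence $G(K)\le C'-\frac12\log\det(K+cI)$. If $k_i$ are the eigenvalues of $K$, then
$$W(K)\ge\sum_i\big(\psi(k_i)+\tfrac12\log(k_i+c)\big)-C'.$$
The summand tends to $+\infty$ as $k_i\to0$, because $\rho(s)\le Cs$. It also tends to $+\infty$ as $k_i\to\infty$, because $\rho(s)\ge4s$. So $S\mapsto W(e^S)$ is coercive on the space of symmetric matrices.

*Critical points.* By (8), $K$ is critical for $W$ exactly when $A=\rho(K)^{-1}$. At such a point, work in an eigenbasis of $K$, and write $\rho[k_i,k_j]>4$ for the divided differences of $\rho$. The formula for the derivative of a matrix function (Bhatia, 1997, Theorem V.3.3) shows that the second derivative of $\operatorname{tr}\psi(K)$ in a direction $H\ne0$ is
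$$\sum_{i,j}\frac{\rho[k_i,k_j]}{2\rho(k_i)\rho(k_j)}H_{ij}^2>2\sum_{i,j}\frac{H_{ij}^2}{\rho(k_i)\rho(k_j)}=2\operatorname{tr}(HAHA).$$
By (8) and Proposition 4, $G''\le2\operatorname{tr}(HAHA)$. Thus every critical point of $W$ is a strict local minimum.

*Conclusion.* Courant's mountain pass theorem states that a coercive $C^1$ function on a Euclidean space with two strict local minima has a critical point that is not a local minimum (Struwe, 2008, Ch. II, Theorem 1.1). The map $S\mapsto e^S$ is a diffeomorphism onto the cone. Therefore $W$ has exactly one critical point, which is its global minimizer.

By isotropy, $gI$ is critical, and $W(gI)=0$. Hence $G(K)\le\operatorname{tr}\psi(K)$. As $\eta\to0$, we have $\psi(s)\to-\frac18\log(1+4(s-g))$, which proves (12). For (13), take $K=gI+T$ and $z=K^{-1}\theta$ in (7), and let $g\uparrow\gamma$. $\square$

**Proof of Theorem 4.** For $\gamma\ge1/4$ we have $u=\alpha$, and the claim is Theorem 2 with $d=\gamma n$ and $\lambda=\alpha\gamma$.

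Let $\gamma<1/4$. The vector $X=x\oplus y\in\mathbb R^{2n}$ is isotropic and $\gamma$-SLC, and
$$\lambda Q(x,y)=-\tfrac12(X,TX),\qquad T=\lambda\begin{pmatrix}2\alpha I&-I\\-I&0\end{pmatrix}.$$
The eigenvalues of $T$ are $\lambda\omega$ and $-\lambda/\omega$. So (13) applies for $0\le\lambda<\gamma\omega$ and gives
$$\mathbb P[Q\ge0]\le\mathbb Ee^{\lambda Q}\le(1+8\alpha\lambda-16\lambda^2)^{-n/8}.$$
Let $4\lambda\uparrow u$ and apply (1). $\square$

### 4.3. The optimal exponent

The upper bound on $b^*$ uses rare large values of a few coordinates, an idea that appears in Example 4 of GGT.

**Proof of (10).** The first inequality is Theorem 4. The last holds because $2\alpha u-u^2$ increases on $[0,\alpha]$.

For independent standard normal scalars, $\mathbb Ee^{\lambda Q}=(1+2\alpha\lambda-\lambda^2)^{-1/2}$ when $0\le\lambda<\omega$, and the expectation is infinite for $\lambda\ge\omega$. With (9), this proves $b^*\le b_1$ for $\gamma=1$.

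Let $\gamma<1$. Let $\xi$ be a standard normal variable conditioned on $[s,\infty)$. Its variance is continuous in $s$, with limits $1$ and $0$, so we can choose $s$ with $\operatorname{Var}\xi=\gamma$. The variable $(\xi-\mathbb E\xi)/\sqrt\gamma$ is isotropic and $\gamma$-SLC. Its density has the form $Ce^{-\gamma t^2/2-ct}$ on a right half-line.

Let $x_0,y_0$ be independent copies of this variable. On the ray $y_0=\omega x_0$,
$$\lambda Q(x_0,y_0)-\tfrac\gamma2(x_0^2+y_0^2)=(\omega-\alpha)(\lambda-\gamma\omega)x_0^2.$$
Integrating over a strip around the ray shows that $\mathbb Ee^{\lambda Q(x_0,y_0)}=\infty$ for $\lambda>\gamma\omega$. For $0\le\lambda\le\gamma\omega$, Jensen's inequality gives $\mathbb Ee^{\lambda Q(x_0,y_0)}\ge e^{-\alpha\lambda}\ge e^{-3}$.

Apply (9) to independent blocks made of one such coordinate and $r-1$ standard normal coordinates. We obtain
$$2rb^*\le3+\frac{r-1}2\max_{0\le\lambda\le\gamma\omega}\log(1+2\alpha\lambda-\lambda^2)=3+2(r-1)b_1.$$
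Letting $r\to\infty$ gives $b^*\le b_1$. $\square$

For small $\alpha$, inequality (13) loses a factor 4 on the term $(x,y)$. To recover it, we switch this term on gradually and control its effect by (11). Liu (2026) uses Stein kernels for the related problem of normal approximation of bilinear forms.

**Proof of the limits in Theorem 5.** The limit as $\gamma\to1$ follows from (10).

Suppose that $\lambda_0=\min(\alpha,\gamma\omega)\to0$. Replacing $\gamma$ by $\min(\gamma,1/4)$ enlarges the class of distributions and leaves $\lambda_0$ and $b_1$ unchanged once $\lambda_0<1/4$. So assume $\gamma\le1/4$.

Fix $\varepsilon\in(0,1/2)$, and put $g=(1-\varepsilon)\gamma$ and $\lambda=(1-\varepsilon)^2\lambda_0$. Note that $\lambda<3\gamma$. The symbols $O$ and $o$ below refer to $\lambda_0\to0$ with $\varepsilon$ fixed. They are uniform in $n$, $\alpha$, $\gamma$ and the distribution.

Define $G$ by (7) for $X=x\oplus y$. For $0\le s\le\lambda$, let
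$$T_s=\begin{pmatrix}2\alpha\lambda I&-sI\\-sI&0\end{pmatrix},\qquad K_s=gI+T_s.$$
The spectrum of $T_s$ lies in $[-\lambda/\omega,\lambda\omega]$, so $K_s\ge\varepsilon gI$. Let $\pi=\pi_{K_s}$ have mean $m=m_x\oplus m_y$ and covariance $A$, with $x$-block $A_x$. By (8),
$$c(s):=\frac d{ds}G(K_s)=\mathbb E_\pi(x-m_x,y-m_y).$$
We show that $c(s)\le(1+o(1))sn$.

*Step 1: the mean and covariance of $\pi$.* Let $\mathcal D$ be the relative entropy of $\pi$ with respect to the law of $X$. Jensen's inequality gives $G(K_s)\ge\Phi(K_s,0)\ge-\frac12\operatorname{tr}T_s$. Hence
$$\mathcal D=\tfrac g2\|m\|^2-\tfrac12\operatorname{tr}(T_sA)-G(K_s)\le\tfrac g2\|m\|^2-\tfrac12\operatorname{tr}\big(T_s(A-I)\big).$$

Put $T=T_s-\frac{\varepsilon\lambda}3\operatorname{sgn}(A-I)$. Its eigenvalues are $O(\lambda)$ and are at least $-((1-\varepsilon)^2+\varepsilon)\gamma>-\gamma$. Apply the entropy inequality $\mathcal D\ge\mathbb E_\pi h-\log\mathbb Ee^h$ to $h=((\gamma I+T)m,X)-\frac12(X,TX)$. By (13),
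$$\mathcal D\ge\tfrac\gamma2\|m\|^2-\tfrac12\operatorname{tr}(TA)+\tfrac18\log\det(I+4T)=\tfrac\gamma2\|m\|^2-\tfrac12\operatorname{tr}\big(T(A-I)\big)+O(\lambda^2n).$$
Comparing the two bounds gives $\frac{\varepsilon\gamma}2\|m\|^2+\frac{\varepsilon\lambda}6\|A-I\|_1=O(\lambda^2n)$.

Since $A\le K_s^{-1}\le I/(\varepsilon g)$, we also have $\operatorname{tr}A^2\le\operatorname{tr}A+\|A-I\|_1/(\varepsilon g)$. Therefore
$$\gamma\|m\|^2=O(\lambda^2n),\quad c(s)=O(\lambda n),\quad\operatorname{tr}A_x=n+O(\lambda n),\quad\operatorname{tr}A_x^2=O(n).\tag{14}$$

*Step 2: reweighting by a linear exponential.* Let $\Lambda(\theta)=\log\mathbb Ee^{(\theta,y)}$ and $C_r=\nabla^2\Lambda(r\theta)$. The matrix $C_r$ is the covariance of $y$ reweighted by $e^{r(\theta,y)}$, and $C_0=I$. If $\bar y$ is this reweighted vector after centering, then
$$\operatorname{tr}(HC_r')=\operatorname{Cov}\big((\bar y,H\bar y),(\theta,\bar y)\big).$$
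Take $H=C_r^{-1}\log C_r$. Proposition 4 with $w=0$ gives
$$\frac12\frac d{dr}\|\log C_r\|_{HS}^2=\operatorname{tr}(HC_r')\le\sqrt8\,\|\log C_r\|_{HS}\,(\theta,C_r\theta)^{1/2}.$$
Integration and the Cauchy–Schwarz inequality yield
$$\|\log C_1\|_{HS}^2\le8\int_0^1(\theta,C_r\theta)\,dr=8(\theta,\nabla\Lambda(\theta)).$$
The eigenvalues of $C_1$ lie in $(0,1/\gamma]$, and $(t-1)/\log t$ is positive and increasing. Hence
$$\|\nabla^2\Lambda(\theta)-I\|_{HS}^2\le\frac{8(\theta,\nabla\Lambda(\theta))}{\gamma^2\log^2(1/\gamma)}.\tag{15}$$

*Step 3: the cross term.* Under $\pi$, the conditional law of $y$ given $x$ is the original law reweighted by $e^{(\theta(x),y)}$, where $\theta(x)=gm_y+s(x-m_x)$. Thus $\mathbb E_\pi[y\mid x]=\nabla\Lambda(\theta(x))$. By (14),
$$\mathbb E_\pi\big(\theta(x),\nabla\Lambda(\theta(x))\big)=g\|m_y\|^2+s\,c(s)=O(\lambda^2n).$$
The function $t\log(1/t)$ increases on $(0,1/4]$ and $\gamma>\lambda/3$. So (15) gives
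$$\mathbb E_\pi\|\nabla^2\Lambda(\theta(x))-I\|_{HS}^2=O\big(n/\log^2(3/\lambda)\big)=o(n).$$

The $x$-marginal of $\pi$ is log-concave. Apply (11) to it with $v(x)=\nabla\Lambda(\theta(x))-\theta(x)$, whose derivative $s(\nabla^2\Lambda-I)$ is bounded. Together with (14), this gives
$$c(s)=s\operatorname{tr}A_x+\mathbb E_\pi(x-m_x,v(x))\le(1+o(1))sn.$$

*Step 4: integration.* By (12), $G(K_0)\le-\frac n8\log(1+8\alpha\lambda)=-(1-o(1))\alpha\lambda n$. Since $\lambda\le\alpha$,
$$\log\mathbb P[Q\ge0]\le\Phi(K_\lambda,0)\le G(K_0)+\int_0^\lambda c(s)\,ds\le-(1-o(1))\Big(\alpha\lambda-\frac{\lambda^2}2\Big)n.$$
Finally,
$$\alpha\lambda-\tfrac12\lambda^2\ge(1-\varepsilon)^2\big(\alpha\lambda_0-\tfrac12\lambda_0^2\big)\ge2(1-\varepsilon)^2b_1.$$
Hence $\liminf b^*/b_1\ge(1-\varepsilon)^2$. Letting $\varepsilon\to0$ and using (10) completes the proof. $\square$

## 5. Summary: which theorem to use

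For independent data from strongly log-concave mixtures, use Theorem 2. It needs only the convexity constants, means and total variances of the components. Theorem 3 shows that this information cannot give a better exponent. For one centered component, the bound takes the closed form of Corollary 1. These results do not rely on the thin-shell estimates of 2026.

For whitened i.i.d. data, use Theorem 4. It agrees with Corollary 1 for $\gamma\ge1/4$ and is stronger for smaller $\gamma$. Theorem 5 measures its accuracy. Both rely on Letwin's estimate, through (11).

## 6. Conclusion: what does whitening give?

For a centered distribution, the guaranteed capacity of a Fisher corrector is governed by the effective dimension. The worst data resemble a normal sample in a subspace of that dimension. Whitening excludes such data and raises the order of the exponent from $\alpha^2\gamma$ to $\alpha\min(\alpha,\gamma)$. The gain is largest for weakly convex potentials and small thresholds, that is, for separation with a wide margin.

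Two problems remain. First, we have not found the exact value of $b^*$ for fixed $\alpha$ and fixed $\gamma<1$. Second, our optimality statements, like those of GGT, concern the expected number of inseparable pairs. Example 2 shows that in the centered case this also gives the threshold for the probability of separability. For general mixtures and for the isotropic class, that threshold may be larger.
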